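# Budgeted Column Thresholding for Sparse Spiked Wigner Models: Optimal Signal Strength for Every Query Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Column thresholding estimates an $s$-sparse unit vector $u\in\mathbb R^d$ from $Y=\beta uu^\top+W$ after reading only $2d$ entries, provided $\beta=\widetilde\Omega(\sqrt s/\|u\|_\infty)$. We ask how much signal is needed by an arbitrary algorithm that reads $Q$ adaptively chosen entries. For $s\le\sqrt d$ we answer this up to logarithmic factors, for every amplitude profile of $u$, every target accuracy and every $d\le Q\le d^2$. For power-law spikes, and for the class defined by a lower bound on $\|u\|_\infty$, the answer holds for all $s=o(d)$. The lower bounds use no hardness conjecture. They show that column thresholding is optimal among near-linear-time algorithms, and that its threshold marks a jump in complexity: below it, $\widetilde\Theta(ds^2/\beta^2+d^2s^2/\beta^4)$ entries are necessary and sufficient. One algorithm, which is told only $Q$, attains the whole trade-off.

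## 1. Introduction

We observe

$$Y=\beta uu^\top+W,\tag{1}$$

where $u\in\mathbb R^d$ is an unknown unit vector with $s$ nonzero entries and $W\sim\mathrm{GOE}(d)$. Thus $W$ is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. A *$Q$-query algorithm* reads at most $Q$ entries of $Y$, each chosen in light of the earlier ones, and returns a unit vector $\hat u$. It may be randomized and may use unlimited computation. Every algorithm with running time $Q$ is a $Q$-query algorithm.

**Known limits.** With the whole matrix available, the worst-case requirement is $\beta=\widetilde\Theta(\sqrt s)$ (Banks et al., 2018). For nearly uniform spikes, reductions from planted clique indicate that polynomial time requires $\beta=\widetilde\Omega(\min\{s,\sqrt d\})$ (Brennan et al., 2018).

**Fast algorithms for non-uniform spikes.** Cai, Xian and Ying (2026) threshold the column that contains the largest diagonal entry. This succeeds when $\beta\ge C\sqrt{s\log d}/\|u\|_\infty$, and its normalization variant reads fewer than $2d$ entries. They argue by experiment that the dependence on $\|u\|_\infty$ is real, but prove no lower bound. In the spiked covariance model, Xu, Wang and Eldar (2025) enlarge the support gradually and obtain a sufficient condition that involves the whole profile.

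**Query complexity.** Entry queries have mostly been studied for planted subgraphs, where all planted vertices are alike (Rácz & Schiffer, 2020; Mardia et al., 2020; Huleihel et al., 2024). For planted clique, an algorithm with too few queries never touches a planted edge. That argument fails for weak signals. At the threshold found below for a uniform spike, an algorithm reads at least about $(s/\beta)^4$ entries that carry signal, and we must show that it cannot use them to steer.

**The trade-off.** The *profile* of $u$ is the list $a_1\ge\dots\ge a_d$ of its absolute entries. The position of a coordinate in this list is its *rank*. Put

$$E_k=\sum_{j\le k}a_j^2,\qquad F_k=\sum_{j\ge k}a_j^4 .$$

Write $Q=dK$ with an integer $1\le K\le d$. For ranks $k,m\le s$ define

$$\beta_{\rm col}(m)^2=\frac1{E_Ka_m^2},\qquad \beta_{\rm gap}(k)^2=\min\Big\{\frac1{E_ka_k^2},\ \frac{d}{\sqrt Q\,F_k}\Big\},$$

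$$\beta^\star(m,Q)=\max\{\beta_{\rm col}(m),\ \beta_{\rm gap}(1),\dots,\beta_{\rm gap}(m)\}.\tag{2}$$

The terms have simple meanings. A typical row is read in about $K$ places, ideally in the columns of the $K$ largest coordinates. Rank $m$ is visible there when $\beta\gtrsim\beta_{\rm col}(m)$. But useful columns must first be found. Rank $k$ can be reached from the heavier ranks when $\beta^2E_ka_k^2\gtrsim1$. Otherwise the search must restart in a random $\sqrt Q\times\sqrt Q$ block, which works when $\beta^2F_k\sqrt Q\gtrsim d$.

**Our contributions.**

- We give an algorithm that captures the $m$ largest coordinates, in the sense that $\langle\hat u,u\rangle^2\ge E_m-o(1)$, at signal strength $\widetilde O(\beta^\star(m,Q))$. It reads $\widetilde O(Q)$ entries. When no restart is needed, it also runs in time $\widetilde O(Q)$ (Theorem 2.1).
- We prove unconditional lower bounds for all adaptive algorithms (Theorem 3.1). They match (2) for every profile when $s\le\sqrt d$.
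- For all $s=o(d)$, we determine the trade-off for the $\ell_\infty$ class of Cai, Xian and Ying and for power-law spikes (Corollaries 3.3 and 3.4).

**Notations:** We write $L=\log d$, $R=\lceil L\rceil$ and $k\wedge K=\min\{k,K\}$. Limits are taken as $d\to\infty$, and all other parameters may depend on $d$. Tildes hide powers of $L$. The operator $\mathcal H_K$ keeps the $K$ entries of largest magnitude. We put $\mathcal Pz=z/\|z\|_2$, with $\mathcal P0=e_1$. Finally, $\mathrm{dist}(u,\hat u)=\min_\pm\|u\pm\hat u\|_2$.

## 2. Budgeted column thresholding

### 2.1. Algorithm

Let $T=\lceil\log_2d\rceil+2$ and $M=2T+5$. We use Gaussian cloning (Brennan et al., 2018). If $W_1,\dots,W_M$ are independent GOE matrices with average $\overline W$, then the matrices $Y/\sqrt M+W_r-\overline W$ are independent copies of (1) with signal strength $b=\beta/\sqrt M$. An entry of a copy requires only the same entry of $Y$.

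Below, each use of $Y'$ refers to a fresh copy. For a unit vector $w$ and $B\subset[d]$, let $\mathrm{Col}(w,B)$ be the vector $Y'w$ with all entries outside $B$, and all entries of magnitude below $L$, set to zero.

**Algorithm 1** (Budgeted Column Thresholding). *Input:* entry access to $Y$, and the budget $Q=dK$.

1. *Diagonal start.* Set $w^{(1)}=e_{i_0}$, where $i_0=\arg\max_iY'_{ii}$.
2. *Block start.* Draw a uniform set $B$ of size $n=\lceil\sqrt Q\rceil$. Let $x$ maximize $x^\top Y'x-6\sqrt{L\|x\|_0}$ over unit vectors supported in $B$. Set $w^{(2)}=\mathcal P\mathcal H_K\mathrm{Col}(x,B)$.
3. From each start, apply $w\leftarrow\mathcal P\mathcal H_K\mathrm{Col}(w,[d])$ a total of $T$ times.
4. Keep the resulting vector $w$ with the larger value of $w^\top Y'w$.
5. Output $\hat u=\mathcal P\,\mathrm{Col}(w,[d])$.

Steps 1 and 5 together are essentially the method of Cai, Xian and Ying. Step 3 is a truncated power iteration (Yuan & Zhang, 2013) whose support grows as in Xu et al. (2025), except that it is capped at $K$ rather than $s$. Searching a random block and then extending is the strategy of Rácz and Schiffer (2020).

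### 2.2. Computational complexity

The two starts read $d+n^2=O(Q)$ entries. Each later operation involves at most $K$ columns per vector. The total is $O(QL)$ entries.

Step 2 is an exhaustive search. Without it, the algorithm takes $\widetilde O(Q)$ arithmetic operations and Gaussian draws, since entries of the copies can be generated on demand.

### 2.3. Theoretical analysis

**Theorem 2.1.** *Let $u$ be any unit vector and let $m\le s$. If $\beta\ge L^5\beta^\star(m,Q)$, then with probability $1-o(1)$ Algorithm 1 satisfies*

$$\langle\hat u,u\rangle^2\ge E_m-o(1).$$

*Step 2 can be omitted if, in addition,*

$$\beta\ge L^5\max_{k\le m}(E_ka_k^2)^{-1/2}.\tag{3}$$

The proof is in Appendix A.2.

## 3. Lower bounds

### 3.1. Theoretical results

Here $u$ is a uniformly random signed permutation of a fixed profile. The algorithm may know the profile and $\beta$.

**Theorem 3.1.** *Let $s=o(d)$ and $k\le s$. Assume one of the following:*

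*(a) $\beta=o(\beta_{\rm col}(k))$;*

*(b) $\beta\le L^{-5}\min\{\beta_{\rm gap}(k),\ \sqrt d/(sa_k^2)\}$;*

*(c) $k=1$ and $\beta\le L^{-5}\beta_{\rm gap}(1)$.*

*Then every $Q$-query algorithm satisfies $\langle\hat u,u\rangle^2\le E_{k-1}+o(1)$ with probability $1-o(1)$.*

The three parts are proved in Appendices A.3–A.5. Part (a) is a change of measure of the kind used in adaptive sensing (Arias-Castro et al., 2013).

Part (b) is a bootstrap. As long as the entries read contain no dense piece of the signal, the algorithm can aim at the support only a constant factor better than chance. This in turn prevents a dense piece from appearing. We truncate the likelihood ratio by density, as Arias-Castro and Verzelen (2014) do for a fully observed graph. Simchowitz et al. (2018) use truncation against adaptive matrix–vector queries. Our additional step is to take moments of order $\log d$ with some coordinates pinned, which controls all adaptive choices at once.

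Part (c) shows that random signs hide the off-diagonal signal until the *fourth* powers of the signal entries read sum to $\widetilde\Omega(1)$. It combines the cycle expansion of Aizenman et al. (1987) with nested martingale estimates, a device used for decision trees by Girish et al. (2021).

Since $\beta_{\rm gap}(k)\le a_k^{-2}$, the second term in (b) is inactive when $s\le\sqrt d$. This gives the converse to Theorem 2.1.

**Corollary 3.2.** *Let $s\le\sqrt d$. For every profile and every $m\le s$, if $\beta\le L^{-5}\beta^\star(m,Q)$, then every $Q$-query algorithm satisfies $\langle\hat u,u\rangle^2\le E_{m-1}+o(1)$ with probability $1-o(1)$.*

### 3.2. Consequences

**Running time.** Let $s=o(d)$ and assume (3). Time $\widetilde O(dK)$ suffices to reach rank $m$ when $\beta\ge L^5\beta_{\rm col}(m)$. No algorithm with running time $dK$ gets beyond $E_{m-1}+o(1)$ when $\beta=o(\beta_{\rm col}(m))$.

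At a linear budget, $\beta^\star(m,d)=\beta_{\rm col}(m)=1/(a_1a_m)$. Suppose a constant share of the energy lies on entries of size $O(s^{-1/2})$. Then consistent estimation in time $\widetilde O(d)$ at $\beta=\widetilde O(\sqrt s)$ is possible if and only if $\|u\|_\infty=\widetilde\Omega(1)$.

**Two classes of spikes.** We say that a class has *critical strength* $\beta_0$ at budget $Q$ if, for some constants $C,c>0$:

- for $\beta\ge L^C\beta_0$, Algorithm 1 has $\mathrm{dist}(u,\hat u)\to0$ in probability, uniformly over the class;
- for $\beta\le L^{-C}\beta_0$, every $Q$-query algorithm has $\mathrm{dist}(u,\hat u)\ge c$ with probability $1-o(1)$ on some member.

**Corollary 3.3.** *Let $s=o(d)$ and $s^{-1/2}\le\mu\le1/2$. The $s$-sparse unit vectors with $\|u\|_\infty\ge\mu$ have critical strength given by*

$$\beta_0^2=\min\Big\{\frac s{\mu^2},\ \max\Big\{\frac{ds^2}{Q},\frac{ds}{\sqrt Q}\Big\}\Big\}.$$

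Solving for $Q$ and ignoring logarithms gives three regimes.

| Signal strength | Entries needed |
|---|---|
| $\beta\gg\sqrt s/\mu$ | $d$ |
| $\sqrt s\ll\beta\ll\sqrt s/\mu$ | $ds^2/\beta^2+d^2s^2/\beta^4$ |
| $\beta\ll\sqrt s$ | estimation is impossible |

At the threshold of Cai, Xian and Ying, the cost therefore jumps from $d$ to $ds\mu^2+d^2\mu^4$. No polynomially smaller budget improves on their signal requirement by more than logarithmic factors.

**Corollary 3.4.** *Let $s=o(d)$, fix $0\le\alpha<1/2$, and let $a_k\propto k^{-\alpha}$ for $k\le s$. The spikes with this profile have critical strength given by*

$$\beta_0^2=\max\Big\{s\,\max\{1,ds/Q\}^{1-2\alpha},\ \min\{s^{2-4\alpha},\,ds/\sqrt Q\}\Big\}.$$

*For $\alpha\ge1/4$ it is attained in time $\widetilde O(Q)$.*

For example, take $\alpha=1/4$. The signal needed in time $dK$ is $s^{3/4}K^{-1/4}$ for $1\le K\le s$. It falls from the column-thresholding value to the information-theoretic limit.

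## 4. Conclusions

Formula (2) is the optimal trade-off between signal strength and entries read for all profiles with $s\le\sqrt d$, and for the two classes above at every $s=o(d)$. Under (3) it is also the optimal trade-off with running time. We have not optimized the logarithms.

Two questions remain open. For general profiles with $s>\sqrt d$, our bounds need not match when (2) is attained only at ranks $k\ge2$ with $\beta_{\rm gap}(k)>\sqrt d/(sa_k^2)$. When a restart is needed, we determine the number of entries but not the running time. In the hard regime for uniform spikes, the planted clique reductions suggest that this time is superpolynomial.

## References

- Aizenman, M., Lebowitz, J. L., and Ruelle, D. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Comm. Math. Phys.*, 1987.
- Arias-Castro, E., Candès, E. J., and Davenport, M. A. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
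- Arias-Castro, E. and Verzelen, N. Community detection in dense random networks. *Ann. Statist.*, 2014.
- Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inf. Theory*, 2018.
- Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.
- Burkholder, D. L. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 1988.
- Cai, J.-F., Xian, Z., and Ying, J. Column thresholding for sparse spiked Wigner models: improved signal strength requirements. *ICML*, 2026.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Girish, U., Tal, A., and Wu, K. Fourier growth of parity decision trees. *CCC*, 2021.
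- Huleihel, W., Mazumdar, A., and Pal, S. Random subgraph detection using queries. *JMLR*, 2024.
- Mardia, J., Asi, H., and Chandrasekher, K. A. Finding planted cliques in sublinear time. arXiv preprint, 2020.
- Rácz, M. Z. and Schiffer, B. Finding a planted clique by adaptive probing. *ALEA*, 2020.
- Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Xu, M., Wang, J., and Eldar, Y. C. Sparse principal component analysis with energy profile dependent sample complexity. arXiv:2512.15191, 2025.
- Yuan, X.-T. and Zhang, T. Truncated power method for sparse eigenvalue problems. *JMLR*, 2013.

## A. Proofs

Throughout, $d$ is sufficiently large.

### A.1. Auxiliary lemmas

**Lemma A.1** (Davidson & Szarek, 2001). *If $W\sim\mathrm{GOE}(r)$, then $\mathbb P\{\|W\|>2\sqrt r+t\}\le2e^{-t^2/4}$.*

Take $t=4\sqrt{rL}$ and a union bound over all supports. For $W\sim\mathrm{GOE}(d)$, with probability $1-o(1)$,

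$$|x^\top Wx|\le6\sqrt{L\|x\|_0}\quad\text{for all unit }x.\tag{4}$$

**Lemma A.2** (Burkholder, 1988, with Doob's inequality). *A martingale with $M_0=0$ satisfies, for $q\ge2$,*

$$\big\|\max_t|M_t|\big\|_q\le q\,\Big\|\Big(\sum_t(M_t-M_{t-1})^2\Big)^{1/2}\Big\|_q.$$

We also use the fact that, for at most $d^c$ random variables $Z_i$,

$$\big\|\max_i|Z_i|\big\|_R\le e^c\max_i\|Z_i\|_R.\tag{5}$$

### A.2. Proof of Theorem 2.1

Write $c(w)=\langle u,w\rangle^2$. Apart from the maximization in Step 2, the algorithm meets $O(dL)$ noise terms. Each is conditionally a centered Gaussian of variance at most $2$. We work on the event, of probability $1-o(1)$, that all of them are at most $\tau=4\sqrt L$ in magnitude and that (4) holds for the copy used in the maximization.

**Lemma A.3.** *Let $J\subset B$ be nonempty, with $b^2c(w)u_i^2\ge4L^2$ for all $i\in J$. Then $z=\mathrm{Col}(w,B)$ satisfies $c(\mathcal Pz)\ge(1-o(1))\|u_J\|_2^2$. If $|J|\le K$, the same bound holds for $\mathcal P\mathcal H_Kz$.*

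*Proof.* Put $\theta=b\langle u,w\rangle$ and $\epsilon=\tau/L$. Every index in $J$ survives thresholding, and every surviving entry obeys $|z_i-\theta u_i|\le\epsilon|z_i|$. Let $z'$ be $z$ or, if $|J|\le K$, $\mathcal H_Kz$. Then

$$\langle\theta u,z'\rangle\ge(1-\epsilon)\|z'\|_2^2,\qquad \|z'\|_2\ge\|z_J\|_2\ge\frac{|\theta|\,\|u_J\|_2}{1+\epsilon}.\qquad\square$$

*Step 1: Doubling.* Call rank $k$ *open* if $b^2E_{k\wedge K}a_k^2\ge L^3$. Say that $w$ *reaches* $k$ if $c(w)\ge E_{k\wedge K}/8$.

Suppose $w$ reaches an open rank $k$. Apply Lemma A.3 to the $k\wedge K$ largest coordinates. The next iterate has $c\ge(1-o(1))E_{k\wedge K}$. Since $E_{2k\wedge K}\le2E_{k\wedge K}$, it reaches every rank up to $2k$.

We may assume $E_m\ge1/L$, since the claim is otherwise trivial. Let $m'\le m$ be the largest rank with $E_m-E_{m'-1}\ge1/L$. Then $E_{m'}\ge E_m-1/L$. We show that one of the two runs ends by reaching an open rank $k^*\ge m'$.

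*Step 2: All ranks up to $m'$ are open.* This is the case under (3) and the main hypothesis. Since $ba_1^2\ge L^{3/2}$ and $bu_{i_0}^2\ge ba_1^2-2\tau$, the diagonal start reaches rank $1$. Doubling then gives $k^*=m'$.

*Step 3: Some rank up to $m'$ is not open.* Let $k$ be the last such rank. Since $M\le4L$, we have $b^2\ge L^9\beta^\star(m,Q)^2/4$. In particular,

$$b^2E_Ka_j^2\ge L^9/4\qquad(j\le m).\tag{6}$$

Hence $b^2E_ka_k^2<L^3$. The minimum in $\beta_{\rm gap}(k)$ must therefore be its second term, and $b^2F_kn/d\ge L^9/4$.

By the choice of $m'$, we have $\sum_{j=k}^ma_j^4\ge a_m^2/L\ge F_{m+1}/L$. Let $l\in[k,m]$ maximize $la_l^4$. Then

$$F_k\le(1+L)\sum_{j=k}^ma_j^4\le(1+L)^2\,la_l^4,\qquad\text{so}\qquad b^2\,\frac{ln}{d}\,a_l^4\ge L^6 .$$

By this bound and (6), rank $l$ is open. Also $b^2a_l^4\le b^2E_ka_k^2<L^3$, so $ln/d\ge L^3$. By Chebyshev's inequality, with probability $1-o(1)$ the block $B$ contains a set $J$ of $r=\lceil ln/(2d)\rceil$ of the $l$ largest coordinates.

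By (4), the objective at $\mathcal Pu_J$ is at least $bra_l^2-12\sqrt{Lr}\ge bra_l^2/2$. At the maximizer $x$ it is at most $b\,c(x)$. Thus $c(x)\ge ra_l^2/2$, and Lemma A.3 gives

$$c(w^{(2)})\ge(1-o(1))(r\wedge K)a_l^2 .$$

The next iterate reaches $l$, by one of two applications of Lemma A.3.

- If $r\le K$, apply it to the $l\wedge K$ largest coordinates.
- If $r>K$, apply it to those of the $K$ largest coordinates with $u_i^2\ge E_K/(2K)$. They carry energy at least $E_K/2$. By (6), they satisfy $b^2c(w^{(2)})u_i^2\ge b^2E_Ka_l^2/3\ge4L^2$.

All ranks in $(k,m']$ are open, so doubling gives $k^*=\max\{l,m'\}$.

*Step 4: Putting the pieces together.* One iteration is left over in both cases, so the successful run ends with $c\ge(1-o(1))E_{k^*\wedge K}$. Selecting between the runs loses at most $2\tau/b$, whereas $bE_{k^*\wedge K}\ge L^{3/2}$. The selected vector therefore reaches $k^*$. Lemma A.3, applied to the $k^*$ largest coordinates, gives $c(\hat u)\ge(1-o(1))E_{k^*}\ge E_m-o(1)$. $\square$

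### A.3. Proof of Theorem 3.1(a)

We begin with remarks used in all three parts. We may assume that the algorithm is deterministic and never repeats a query. Let $\pi(r)$ be the position of rank $r$, and let $v$ be the part of $u$ with ranks at least $k$. The set $A=\{i:|\hat u_i|>(sd)^{-1/4}\}$ has size at most $\sqrt{sd}=o(d)$. Since $\|v\|_1\le\sqrt s$,

$$|\langle\hat u,u\rangle|\le\sqrt{E_{k-1}}+\|v_A\|_2+(s/d)^{1/4}.$$

It therefore suffices to prove that $\|v_A\|_2\to0$ in probability.

For a set $G$ of entries, put $\langle X,X'\rangle_G=\sum_{e\in G}X_eX'_e/\mathrm{Var}(W_e)$. Suppose $Y$ has mean $X_0$ under $\mathbb P_0$, and let $G$ be the set of entries read. Adding $X$ to the mean multiplies the density of the transcript by

$$\Lambda_X=\exp\big(\langle X,Y-X_0\rangle_G-\tfrac12\langle X,X\rangle_G\big).$$

This holds for adaptive $G$, because each query is determined by the previous answers. In particular $\mathbb E_0\Lambda_X=1$, the Kullback–Leibler divergence is $\frac12\mathbb E\langle X,X\rangle_G$, and

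$$\prod_q\Lambda_{X^q}=\Lambda_{\sum_qX^q}\exp\Big(\sum_{q<q'}\langle X^q,X^{q'}\rangle_G\Big).\tag{7}$$

Now assume (a), so that $\eta=\beta^2E_Ka_k^2\to0$. Put $K'=K\lceil\eta^{-1/2}\rceil$ and fix a rank $r\in[k,s]$. Let $\mathcal B$ be the event that $\pi(r)\in A$ or that more than $K'$ entries of row $\pi(r)$ are read. Let $u'$ be $u$ with coordinate $\pi(r)$ set to zero.

If the data have spike $u'$, then given $u'$ and the data, $\pi(r)$ is uniform over the zeros of $u'$. In that model $\mathcal B$ has probability at most $(\sqrt{sd}+2Q/K')/(d-s)=o(1)$.

For fixed $u$ and $\pi$, halt the algorithm just before its $(K'+1)$-st query in row $\pi(r)$. The halted transcript determines $\mathcal B$. Its laws under $u$ and $u'$ have divergence at most

$$\tfrac12\beta^2a_r^2E_{K'}\le\tfrac12\,\eta K'/K=o(1).$$

By Pinsker's inequality, $\mathbb P\{\pi(r)\in A\}=o(1)$ uniformly in $r$. Summing with weights $a_r^2$ gives $\mathbb E\|v_A\|_2^2=o(1)$. $\square$

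### A.4. Proof of Theorem 3.1(b)

Put $\eta=L^{-10}$, $\lambda=\beta a_k^2$ and $p=\lceil R(4+s^2/d)\rceil$. The hypothesis gives

$$\beta^2E_ka_k^2\le\eta,\qquad\beta^2F_k\sqrt Q\le\eta d,\qquad p\lambda^2=O(L\eta).\tag{8}$$

We may assume $\beta^2a_k^2\ge1/L$, since otherwise part (a) applies.

Condition on the positions and signs of the ranks below $k$. This fixes $u^0=u-v$. Let $\mathbb P_0$ be the law of the data with spike $u^0$, and put $X(v)=\beta(uu^\top-u^0u^{0\top})$. Write $\mathbb E_v$ for the average over the remaining positions and signs, with the transcript held fixed.

Let $G_t$ consist of the first $t$ entries read, and regard its off-diagonal entries as edges. Define

$$D_t(v)=\max_{S\ne\emptyset}\frac1{|S|}\sum_{\substack{\text{edges }ij\in G_t\\ i,j\in S}}\beta^2v_i^2v_j^2,\qquad\mathcal G_t=\{D_t(v)\le1/R\}.$$

**Lemma A.4.** *Fix $t$ and numbers $g,h>0$. Let $\phi(r,i)\in[0,h]$, for $k\le r\le s$ and $i\in[d]$, be functions of the first $t$ answers with $\sum_{r,i}\phi(r,i)\le g(d-s)$. Then $\Phi=\sum_{r=k}^s\phi(r,\pi(r))$ satisfies*

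$$\mathbb P\big(\{\Phi>e^6(g+ph)\}\cap\mathcal G_t\big)\le e^{-p}.$$

*Proof.* A *placement* $\xi$ is an event of positive probability of the form $\{\pi(r_1)=i_1,\dots,\pi(r_p)=i_p\}$, with ranks in $[k,s]$ and repetitions allowed. There are at most $d^{2p}$ placements. Using the likelihood ratio at time $t$, define

$$Z_\xi=\mathbb E_v[\Lambda_{X(v)}\mathbf 1_{\mathcal G_t}\mid\xi].$$

*Step 1: Two copies.* Suppose $D_t(v),D_t(v')\le1/R$, and let $I$ be the intersection of the supports of $v$ and $v'$. Two kinds of entries contribute to $\langle X(v),X(v')\rangle_{G_t}$.

- Diagonal entries in $I$, and entries joining $I$ to the support of $u^0$, contribute at most $\beta^2a_k^2E_k|I|\le|I|/R$.
- Edges inside $I$ contribute at most $|I|/R$, by the inequality $xy\le(x^2+y^2)/2$.

Thus $\langle X(v),X(v')\rangle_{G_t}\le2|I|/R$.

*Step 2: $R$ copies.* Let $S_1,\dots,S_R$ be the supports of independent copies of $v$ conditioned on $\xi$. By (7) and Step 1,

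$$\mathbb E_0Z_\xi^R\le\mathbb E\exp\Big(\frac2R\sum_{q<q'}|S_q\cap S_{q'}|\Big)\le\mathbb E\exp\Big(\sum_q\Big|S_q\cap\bigcup_{q'<q}S_{q'}\Big|\Big).$$

For the second inequality, a position lying in $N\ge1$ supports contributes $N(N-1)/R$ to the first exponent and $N-1$ to the second.

Condition on $S_1,\dots,S_{q-1}$, whose union has at most $Rs$ elements. At most $p$ ranks of the $q$-th copy are fixed by $\xi$. Place the others one at a time. Each lands in the union with conditional probability at most $Rs/(d-s)$. So the $q$-th factor has conditional expectation at most

$$e^p\Big(1+\frac{(e-1)Rs}{d-s}\Big)^s\le e^{3p}.$$

Hence $\|Z_\xi\|_R\le e^{3p}$. By (5), $\mathbb E_0\max_\xi Z_\xi\le e^{5p}$.

*Step 3: Moments of $\Phi$.* For a fixed transcript, $\mathbb E_v\Phi^p\le(g+ph)^p$. To see this, expand the power and sum over one factor at a time. Ranks already used contribute at most $ph$. A new rank is uniform on at least $d-s$ positions, so new ranks contribute at most $g$ in total.

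The expansion also writes $\Phi^p$ as a nonnegative combination of indicators of placements, with coefficients depending only on the transcript. Therefore

$$\mathbb E[\Phi^p\mathbf 1_{\mathcal G_t}]=\mathbb E_0\mathbb E_v[\Lambda_{X(v)}\mathbf 1_{\mathcal G_t}\Phi^p]\le\mathbb E_0\big[\max_\xi Z_\xi\cdot\mathbb E_v\Phi^p\big]\le e^{5p}(g+ph)^p .$$

Markov's inequality finishes the proof. $\square$

We next show that $\mathcal G_Q$ has probability $1-o(1)$. The graph of $G_t$ has at most $Q$ edges, so its spectral radius is at most $\sqrt{2Q}$. Taking a Perron vector on each component gives $\psi_i>0$ with $\sum_{j\sim i}\psi_j\le\sqrt{2Q}\,\psi_i$.

Charge each edge $ij$ to an endpoint $i$ with $v_i^2\psi_i\le v_j^2\psi_j$. Its weight $\beta^2v_i^2v_j^2$ is at most $\lambda^2$ and at most $\beta^2v_j^4\psi_j/\psi_i$. Hence

$$D_t(v)\le\max_i\ell_{t,i},\qquad\ell_{t,i}=\sum_{j\sim i}\min\{\lambda^2,\ \beta^2v_j^4\psi_j/\psi_i\}.$$

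Each $\ell_{t,i}$ has the form in Lemma A.4, with

$$\phi(r,j)=\mathbf 1\{j\sim i\}\min\{\lambda^2,\beta^2a_r^4\psi_j/\psi_i\},\qquad h=\lambda^2,\qquad g=\frac{\beta^2F_k\sqrt{2Q}}{d-s}.$$

By (8), $e^6(g+ph)=O(L\eta)<1/(2R)$.

We have $D_0=0$, and one query raises $D_t$ by at most $\lambda^2<1/(2R)$. If $\mathcal G_Q$ fails, there is thus a time with $1/(2R)<D_t\le1/R$. At that time $\mathcal G_t$ holds and some $\ell_{t,i}$ exceeds $1/(2R)$. A union bound gives $\mathbb P(\mathcal G_Q^c)\le dQe^{-p}\le1/d$.

Finally, apply Lemma A.4 at time $Q$ with $\phi(r,i)=a_r^2\mathbf 1\{i\in A\}$. With probability $1-o(1)$,

$$\|v_A\|_2^2\le e^6\Big(\frac{\sqrt{sd}}{d-s}+pa_k^2\Big)=o(1),$$

because $pa_k^2=p\lambda^2/(\beta^2a_k^2)=O(L^2\eta)$. $\square$

### A.5. Proof of Theorem 3.1(c)

**Lemma A.5.** *Fix weights $w_{ij}\ge0$ for $i<j$, and let $\sigma$ be uniform on $\{\pm1\}^d$. Consider an adaptive algorithm whose set $G$ of off-diagonal queries always satisfies $\sum_{e\in G}w_e^4\le L^{-9}$. Its transcripts on $(w_{ij}\sigma_i\sigma_j+W_{ij})$ and on $(W_{ij})$ are at total variation distance $o(1)$, uniformly over the weights and the algorithm.*

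*Proof.* Work under pure noise. It suffices to show that the likelihood ratio tends to $1$ in probability.

*Step 1: Expansion.* For an edge set $H$, let $\partial H$ be its set of vertices of odd degree. Averaging over $\sigma$ writes the likelihood ratio as

$$\prod_{e\in G}\big(\exp(-w_e^2/2)\cosh(w_eY_e)\big)\cdot\sum_{H\subset G:\ \partial H=\emptyset}\ \prod_{e\in H}\tanh(w_eY_e).\tag{9}$$

Each factor of the first product has conditional mean $1$ and conditional second moment $\cosh(w_e^2)\le\exp(w_e^4/2)$. The product therefore has mean $1$ and second moment at most $\exp(L^{-9}/2)$. So it tends to $1$ in probability.

Put

$$\theta_e=\tanh(w_eY_e)\mathbf 1\{|Y_e|\le3\sqrt L\},\qquad x_e=L^4(w_e^2+d^{-3}).$$

With probability $1-o(1)$ all the indicators equal one. Each $\theta_e$ is symmetric, $\theta_e^2\le9L^{-3}x_e$, and $\sum_{e\in G}x_e^2=o(1)$. Let $e_t$ be the $t$-th query and $G_t=\{e_1,\dots,e_t\}$. For $S\subset[d]$ define

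$$N_S(t)=\sum_{H\subset G_t:\ \partial H=S}\ \prod_{e\in H}\theta_e,\qquad V_S(t)=\sum_{H\subset G_t:\ \partial H=S}\ \prod_{e\in H}x_e .$$

Both start at $\mathbf 1\{S=\emptyset\}$. Their increments at time $t$ are

$$\theta_{e_t}N_{S\triangle e_t}(t-1)\qquad\text{and}\qquad x_{e_t}V_{S\triangle e_t}(t-1),$$

respectively. Thus $N_S$ is a martingale, and $V_S$ is predictable and nondecreasing.

*Step 2: A self-bounding inequality.* With the convention $0/0=0$, set

$$\Gamma_S=\max_t\frac{|N_S(t)-N_S(0)|}{\sqrt{V_S(t)-V_S(0)}},\qquad\gamma=\max_S\|\Gamma_S\|_R .$$

The two sums run over the same edge sets, so $\Gamma_S$ is bounded and $\gamma<\infty$. Also $|N_S|\le(1+\Gamma_S)\sqrt{V_S}$.

For $\nu>0$, stop $N_S-N_S(0)$ just before $V_S-V_S(0)$ would exceed $\nu$. By predictability the result is a martingale $M^\nu$. Its squared increments sum to at most

$$9L^{-3}\nu\,\max_e(1+\Gamma_{S\triangle e})^2 .$$

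For fixed $S$, this maximum has fewer than $d^2$ terms. Lemma A.2 and (5) give

$$\big\|\max_t|M_t^\nu|\big\|_R\le O(L^{-1/2})\sqrt\nu\,(1+\gamma).$$

The nonzero values of $V_S(t)-V_S(0)$ lie in $[d^{-3d^2},2^{d^2}]$. This range is covered by at most $d^3$ intervals $(\nu/2,\nu]$, and $\Gamma_S\le\max_\nu\sqrt{2/\nu}\,\max_t|M^\nu_t|$. Applying (5) again yields $\gamma\le O(L^{-1/2})(1+\gamma)$. Hence $\gamma=o(1)$.

*Step 3: Cycles.* An edge set with $\partial H=\emptyset$ is a union of edge-disjoint cycles. Let $\Xi$ be the symmetric matrix with entries $x_e$ on $G$ and zeros elsewhere. Since $\|\Xi\|_F=o(1)$,

$$V_\emptyset\le\prod_{\text{cycles }C}\Big(1+\prod_{e\in C}x_e\Big)\le\exp\Big(\sum_{r\ge3}\operatorname{tr}\Xi^r\Big)\le\exp\Big(\sum_{r\ge3}\|\Xi\|_F^r\Big)\le2 .$$

So $|N_\emptyset-1|\le\Gamma_\emptyset\to0$ in probability. The second factor of (9) therefore also tends to $1$. $\square$

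Now assume (c), so that $\beta a_1^2\le L^{-5}$ and $\beta^4F_1^2Q\le L^{-20}d^2$. Give the algorithm the diagonal for free, and put $w_{ij}=\beta|u_iu_j|$. Let $\mathbb P_0$ be the law in which $\pi$ and the diagonal are distributed as in (1), while the off-diagonal entries are pure noise.

Condition on a diagonal with $\max_i|Y_{ii}|\le L$, an event of probability $1-o(1)$. The permutation $\pi$ then has law proportional to $\prod_r\exp(\beta a_r^2Y_{\pi(r)\pi(r)}/2)$. Each factor lies in $[1/2,2]$, so swapping two values of $\pi$ changes this weight by a factor of at most $16$. For $r\ne r'$ it follows that

$$\mathbb P_0\{\pi(r)=i\}\le\frac{16}d,\qquad\mathbb P_0\{\pi(r)=i,\ \pi(r')=j\}\le\frac{256}{d(d-1)} .$$

Under $\mathbb P_0$ and given the diagonal, the transcript is independent of $\pi$. Hence

$$\mathbb E_0\sum_{e\in G}w_e^4=O(L^{-20}),\qquad\mathbb E_0\|u_A\|_2^2\le16\sqrt{s/d}.$$

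Halt the algorithm just before $\sum_{e\in G}w_e^4$ would exceed $L^{-9}$. Under $\mathbb P_0$, with probability $1-o(1)$ it is not halted and $\|u_A\|_2=o(1)$. This event is determined by $\pi$, the diagonal and the halted transcript. Given $\pi$ and the diagonal, the signs of $u$ are uniform. Lemma A.5 therefore transfers the event to the true model. $\square$

### A.6. Proofs of Corollaries 3.3 and 3.4

For the upper bounds, let $m$ be the least rank with $E_m\ge1-1/L$. Then $\sum_{j\ge m}a_j^2>1/L$. Hence $a_m^2\ge1/(sL)$ and, by Cauchy–Schwarz, $F_k\ge1/(sL^2)$ for all $k\le m$.

*Corollary 3.3.* Every member of the class has $E_k\ge\max\{\mu^2,\min\{1,k/s\}\}$ for $k\ge1$. Since $s\le ds/\sqrt Q$, substitution in (2) gives $\beta^\star(m,Q)\le L\beta_0$. Theorem 2.1 applies.

For the lower bound, take $a_1=\mu$ and $a_2^2=\dots=a_s^2=(1-\mu^2)/(s-1)\le1/s$. Then $E_K\le\mu^2+K/s$, $E_2\le2\mu^2$ and $F_2\le1/s$. Consequently,

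$$\beta_{\rm col}(2)^2\ge\tfrac12\min\Big\{\frac s{\mu^2},\frac{ds^2}Q\Big\},\qquad\beta_{\rm gap}(2)^2\ge\tfrac12\min\Big\{\frac s{\mu^2},\frac{ds}{\sqrt Q}\Big\}.$$

If $Q\le s^2$, the first minimum equals $\beta_0^2$, and Theorem 3.1(a) applies with $k=2$. Otherwise the second minimum equals $\beta_0^2$, and $\beta_0\le\sqrt d\le\sqrt d/(sa_2^2)$. Then Theorem 3.1(b) applies. In both cases $\langle\hat u,u\rangle^2\le1/4+o(1)$.

*Corollary 3.4.* Here $a_k^2\asymp k^{-2\alpha}s^{2\alpha-1}$ and $E_k\asymp(k/s)^{1-2\alpha}$ for $k\le s$. Thus

$$(E_ka_k^2)^{-1}\asymp s(k/s)^{4\alpha-1}\le\max\{s,s^{2-4\alpha}\},$$

and $\beta^\star(m,Q)=O(L\beta_0)$. For $\alpha\ge1/4$ the displayed quantity is $O(s)$, so (3) holds as well.

For the lower bound, Theorem 3.1(a) with $k=\lceil s/2\rceil$ gives the first term of $\beta_0^2$, since $E_{k-1}$ is bounded away from $1$. The second term is at most $s$ unless $\alpha<1/4$. In that case $F_1\asymp1/s$, so $\beta_{\rm gap}(1)^2\asymp\min\{s^{2-4\alpha},ds/\sqrt Q\}$, and Theorem 3.1(c) applies. $\square$
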